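# On the Robust Pareto Fronts of Finite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The objective-wise worst-case approach of Kuroiwa and Lee is applied to finite discounted Markov decision processes with rational data, a polytope of transition laws for each state and action, and randomized history-dependent policies. Without uncertainty, the Pareto fronts of such problems are polyhedral. We determine which fronts occur with uncertainty and robust constraints. A set $K+\mathbb R^l_+$, with $K$ nonempty, compact and convex, is the upper image of such a problem if and only if an algorithm can enumerate the rational points outside it. Three constraints and any prescribed rational discount factor suffice. Under the Slater condition the criterion becomes one of running time. A test of approximate membership to $n$ binary places in alternating time $O(n^2)$ is necessary, and one in alternating time $O(n)$ is sufficient if the number of constraints may depend on the set. As a consequence, we find the exact arithmetical complexity of weak, ordinary and proper robust efficiency of a feasible rational stationary policy, with and without the Slater condition.

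*2020 Mathematics Subject Classification.* 90C29, 90C17, 90C40, 03D78.

*Key words.* Robust multiobjective optimization, robust efficient solutions, Markov decision processes, Slater condition, effectively closed sets.

## 1. Introduction and preliminaries

Inequalities between vectors are understood componentwise. We write $\mathbf 1=(1,\dots,1)$, $e_i$ for the $i$th unit vector, and $a_+=\max\{a,0\}$. Let $\mathcal C_l$ be the family of all sets $K+\mathbb R^l_+$ with $K\subset\mathbb R^l$ nonempty, compact and convex. A set $C\in\mathcal C_l$ is *effectively closed* if $\mathbb Q^l\setminus C$ is recursively enumerable (r.e.). For r.e. sets and the classes $\Sigma^0_n,\Pi^0_n$, see [14].

An alternating Turing machine has existential and universal moves, and it accepts when the existential player can force acceptance [4]. We call $C\in\mathcal C_l$ *recognizable in alternating time $O(n^p)$* if, for each $R>0$, some multitape alternating machine does the following. Given $y\in[-R,R]^l$ written with $n\ge1$ binary places, it stops on every branch within $O(n^p)$ steps, and it
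$$\text{accepts if } y\in C,\qquad\text{rejects if } y+2^{-n}\mathbf 1\notin C .$$
We use two known facts. Alternating polynomial time equals PSPACE [4]. Any fixed Boolean combination of polynomial inequalities with integer coefficients can be tested on binary integers in alternating linear time [7, Chapter V, Section 2].

A *process* with $d=l+m$ criteria consists of:

- a finite set $S$ of states, an initial state $s_0$, and finite nonempty action sets $\mathcal A(s)$;
- a rational discount factor $\gamma\in(0,1)$ and costs $c(s,a)\in\mathbb Q^d$;
- nonempty polytopes $\mathcal P(s,a)$ of probability vectors on $S$, with rational vertices.

A *policy* $x$ assigns to every history $s_0a_0\cdots s_n$ a probability distribution on $\mathcal A(s_n)$. A *scenario* $u$ assigns to every history and action $a_n$ a transition law in $\mathcal P(s_n,a_n)$. Put
$$f_i(x,u)=\mathbb E^{x,u}\sum_{n\ge0}\gamma^nc_i(s_n,a_n),\qquad g_j=f_{l+j}.$$
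We study the uncertain problem
$$\text{(UMP)}\qquad\text{minimize }(f_1(x,u_1),\dots,f_l(x,u_l))\quad\text{subject to } g_j(x,v_j)\le0,\ \ j=1,\dots,m.$$

Following Kuroiwa and Lee [11], we evaluate each function at its own worst scenario. Let $\psi_i(x)=\max_uf_i(x,u)$, and write $\psi=(\psi^f,\psi^g)\in\mathbb R^l\times\mathbb R^m$. The robust counterpart is
$$\text{(RMP)}\qquad\text{minimize }\psi^f(x)\quad\text{subject to }\psi^g(x)\le0 .$$
Let $F$ be its feasible set. The *Slater condition* holds if some policy makes every component of $\psi^g$ negative. It holds trivially when $m=0$.

A policy $\bar x\in F$ is *weakly robust efficient* if no $x\in F$ improves all components of $\psi^f$. It is *robust efficient* if no $x\in F$ improves one component without worsening another. It is *properly robust efficient* if there is $M>0$ such that every $x\in F$ which improves a component by $\delta>0$ worsens another by at least $\delta/M$. The *upper image* of (UMP) is
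$$C=\psi^f(F)+\mathbb R^l_+ ,$$
and its minimal points form the *robust Pareto front*.

Let $\psi(s,x)$ be the worst-case vector when the process starts at $s$, and let $x^{a,s'}$ be the continuation of $x$ after the action $a$ and the state $s'$. Robust dynamic programming [10] gives
$$\psi_i(s,x)=\sum_ax(a)\Big[c_i(s,a)+\gamma\max_{p\in\mathcal P(s,a)}\sum_{s'}p(s')\,\psi_i(s',x^{a,s'})\Big].\tag{1}$$
Put $Y_s=\{w\in\mathbb R^d:\psi(s,x)\le w\text{ for some }x\}$. The policies form a compact product of simplices, on which $\psi$ is a uniform limit of continuous finite-horizon values. Hence $Y_s$ is closed. A lottery between two policies is equivalent, in every scenario, to a single policy. Hence $Y_s$ is convex. Therefore $C=\{y:(y,0)\in Y_{s_0}\}$ belongs to $\mathcal C_l$ whenever $F\ne\emptyset$.

For finite-dimensional convex–concave problems, Kuroiwa and Lee [11] characterized the weakly and the properly robust efficient solutions by weighted sums at worst-case scenarios. Under the Slater condition they also obtained multiplier rules. Our problem is affine in $x$ and in $u$ when both are described by the probabilities they give to histories. It is thus natural to ask how much of the structure of the nominal front survives in the robust one.

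Without uncertainty, $C$ is a rational polyhedron [1]. With a single criterion, a stationary deterministic policy is optimal [10, 12]. For several criteria, Hahn et al. [6] proved that robust policy synthesis under interval uncertainty is PSPACE-hard. Turn-based stochastic games are a special case of our model. For these games, Chen et al. [5] gave an approximation method and proved undecidability for deterministic policies. Brenguier and Forejt [2] proved that their discounted fronts with two criteria are polygonal. A recent preprint [15] proves undecidability for one criterion under static, non-rectangular uncertainty. None of these works describes the class of all fronts.

In this paper we prove that the upper images of feasible problems (UMP) are exactly the effectively closed sets in $\mathcal C_l$ (Theorem 3.2). The class of upper images under the Slater condition lies between linear and quadratic alternating time (Theorem 3.3). From these two results we obtain the exact complexity of the three efficiency notions (Theorem 4.1).

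Theorem 3.2 is in the spirit of the Hochman–Meyerovitch characterization of entropies [9]. Our proofs use the Cantor coding of stacks [13], the quadratic scoring rule [3], the classical subdivision of a parabola into affine copies of itself, and linear speed-up [8]. The main step is to encode the memory of a machine in the weights of a weighted sum of the constraints. These weights can be moved by affine maps because each constraint has its own worst case.

## 2. Robust constraints which simulate machines

Fix a rational $\gamma\in(0,1)$. We first give a convenient way of specifying processes.

A *scheme* has finitely many states and finite nonempty action sets. Each state has a level in $\{0,1,2,\dots\}$, and the initial state $s_0$ has level $0$. For each state $s$, action $a$ and criterion $i$, a function $B_{s,a,i}:\mathbb R^S\to\mathbb R$ is given. It is the maximum of finitely many rational affine functions $v\mapsto c+\sum_{s'}w(s')v(s')$ such that:

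- $w\ge0$, and $w$ vanishes at $s_0$ and on all levels smaller than that of $s$;
- the sum of $w$ over the level of $s$ is at most $\gamma/4$.

The *values* of a policy are a bounded family of vectors, indexed by histories, which satisfies
$$\psi_i(s,x)=\sum_ax(a)\,B_{s,a,i}\big((\psi_i(s',x^{a,s'}))_{s'}\big).\tag{2}$$

**Lemma 2.1.** *Every policy of a scheme has unique values. From the scheme one can compute a process with discount factor $\gamma$, in which $s_0$ is never revisited, whose policies correspond to those of the scheme and have the same vectors $\psi(s_0,x)$.*

*Proof.* Multiply the values on level $h$ by $\kappa^h$. A coefficient leading from level $h$ to level $h'$ is then multiplied by $\kappa^{h-h'}$. Taking $\kappa$ large, we may assume that $\sum_{s'}w(s')\le\gamma/2$ for every affine function. Now (2) is a contraction in the supremum norm, so it has a unique bounded solution. Let the integer $R$ bound the absolute values of all values and all constants $c$.

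Keep the states and actions, and give them zero costs. For each affine function $c+w\cdot v$ occurring in $B_{s,a,i}$, form a transition law with mass $w(s')/\gamma$ at each $s'$. Put the remaining mass $\rho\ge1/2$ on a new absorbing state with one action. Choose the cost of this state so that $\gamma\rho$ times its total discounted cost is $c$ in criterion $i$ and $-3R$ in the other criteria. Let $\mathcal P(s,a)$ be the convex hull of these laws, taken over all $i$.

Insert the values of the scheme in (1). In criterion $i$, a law formed for $i$ contributes $c+w\cdot v\ge-3R/2$. Any other of these laws contributes at most $-5R/2$. So (1) reduces to (2), and uniqueness finishes the proof. ■

In the rest of this section the constraint criteria are numbered $0,1,\dots,k$. A state with two actions and constant functions $B$ can have any rational segment as its set of values. We say that the policy *announces* a number $\xi$ *for* $j$ when we use such a successor state with values $\xi(e_0-e_j)$. Thus $\xi$ may enter criterion $0$, and $-\xi$ may enter criterion $j$, with nonnegative coefficients. Announcement states have level $4$.

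**Lemma 2.2.** *Let $1\le j\le k$ and $I=[\alpha,\alpha+\beta]$, where $\alpha\ge0$ and $\beta>0$ are rational. Using levels $2,3,4$, one can construct a state $P_{j,I}$ whose values vanish outside the criteria $0$ and $j$, such that:*

(i) *every value $p$ satisfies $-p_j\in I$ and $p_0\ge p_j^2$;*

(ii) *for every $\sigma\in I$, some policy has the value $(p_0,p_j)=(\sigma^2,-\sigma)$.*

*Proof.* Let $Z_I$ be the closed convex set of pairs described in (i). For a successor value $p'$ and an announced $\xi\in[0,1]$, put
$$T_{\alpha,\beta}(p',\xi)=\big(\beta^2p_0'+2\alpha\beta\xi+\alpha^2,\ \ \beta\max\{p_j',-\xi\}-\alpha\big).$$
Suppose that $p'\in Z_{[0,1]}$, and let $\sigma=\min\{-p_j',\xi\}\in[0,1]$. The second component is $-(\alpha+\beta\sigma)$, and the first is at least $(\alpha+\beta\sigma)^2$. Hence $T_{\alpha,\beta}(p',\xi)\in Z_I$. Equality holds in the first component when $p'=(\xi^2,-\xi)$.

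Take an integer $N\ge4/\gamma$. Let $P_j$ be a state of level $3$ with the actions $T_{i/N,1/N}$, $i=0,\dots,N-1$, each leading back to $P_j$. Its values are limits of the iterates of (2) started from $0$, so they lie in $Z_{[0,1]}$. For $\sigma\in[0,1]$, consider the policy which follows the base-$N$ digits of $\sigma$ and announces the successive remainders. By the equality case and uniqueness, its value is $(\sigma^2,-\sigma)$.

Finally, let $P_{j,I}$ have level $2$ and the single action $T_{\alpha,\beta}$, leading to $P_j$. ■

A *stack machine* has finitely many control states and $k$ stacks. Each stack holds an infinite binary sequence, initially all zeros. Each control state has a finite nonempty set of *instructions*. An instruction may require given top bits on some stacks. On each stack, it either pushes a finite, possibly empty, word or pops a bit which it has required. It also has a nonempty set of successor states.

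At every step a *prover* chooses an instruction and a *refuter* chooses a successor. Choosing an instruction whose requirements are not met is a *fault*.

We use machines of the following form. Let $r$ be an integer with $2^{-r}\le\gamma/4$. The initial control state $q_0$ has one instruction for each *block* $o\in\{0,\dots,2^r-1\}^l$. This instruction requires nothing, pushes a code of $o$, and has the two successors $q_0$ and $q_1$. There is no path from $q_1$ back to $q_0$.

A nonempty finite sequence of blocks *passes* if, starting from $q_1$ with the resulting stacks, the prover can avoid faults forever. If it does not pass, then by König's lemma the refuter can force a fault within a bounded number of instructions.

For an infinite sequence $\mathbf o=(o_1,o_2,\dots)$, put
$$y(\mathbf o)=\sum_{n\ge1}2^{-rn}o_n\in[0,1]^l .$$
Let $J(\mathbf o)$ be the length of its shortest prefix which does not pass. Let $T(\mathbf o)$ be the least number of instructions within which a fault can be forced from $q_1$ after that prefix. Both are infinite if all prefixes pass.

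**Lemma 2.3.** *Let $\varepsilon=\gamma/(10^4k)$, and read $\varepsilon^\infty$ as $0$. From such a machine one can compute a process with $l$ objectives and $k+1$ constraints, with the following properties.*

(i) *If all prefixes of $\mathbf o$ pass, then some policy has $\psi(x)=(y(\mathbf o),0)$.*

(ii) *For every policy $x$ there is a probability distribution on the sequences $\mathbf o$ such that*
$$\psi^f(x)=\mathbb E\,y(\mathbf o),\qquad D(x):=\psi^g_0(x)+2\sum_{j=1}^k\psi^g_j(x)\ \ge\ \tfrac1{10}\,\mathbb E\,\varepsilon^{J(\mathbf o)+T(\mathbf o)} .$$

*Proof. Step 1: the scheme.* Encode a stack $\omega_1\omega_2\cdots$ with top bit $\omega_1$ by
$$t=1+2\sum_n\omega_n3^{-n}\in[1,2].$$
The top bit is $0$ when $t\in[1,4/3]$, and it is $1$ when $t\in[5/3,2]$. Pushing the bit $\omega$ is the map $t\mapsto(t+2+2\omega)/3$, and popping it is the inverse map.

Thus an instruction gives, for each stack $j$, a required interval $I_j\in\{[1,2],[1,4/3],[5/3,2]\}$ and a map $t_j\mapsto t_j'=a_jt_j+b_j$. This map sends $I_j$ into $[1,2]$, and $0<a_j\le3$, $|b_j|\le4$. Let $\alpha_j$ be the left endpoint of $I_j$. At a fault, $\operatorname{dist}(t_j,I_j)\ge1/3$ for some $j$.

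Take the control states as the states of level $1$, with their instructions as actions. For a given instruction, let $v$ be the componentwise maximum of the constraint values at its successors. Let $p^j$ be the value at $P_{j,I_j}$, and let $\xi_j\in[-8,8]$ be announced for $j$. Define the constraint value $z$ of the instruction by
$$\begin{aligned}
z_0&=\varepsilon\Big[v_0+\sum_{j=1}^k(2\xi_j+b_j^2)\Big]+\sum_{j=1}^k(1-\varepsilon a_j^2)\,p^j_0,\\
z_j&=\varepsilon\Big[a_j(v_j+b_j)+\frac{(b_jv_j-\xi_j)_+}{\alpha_j}\Big]+(1-\varepsilon a_j^2)\,p^j_j\qquad(j\ge1).
\end{aligned}\tag{3}$$
The coefficient of $v_j$ is $\varepsilon a_j$ or $\varepsilon(a_j\alpha_j+b_j)/\alpha_j$. Both lie in $[0,3\varepsilon]$, so (3) has the form allowed in a scheme.

The objective value of the instruction $o$ at $q_0$ is $2^{-r}(o+y')$, where $y'$ is the objective value at its successor $q_0$. The objective values at the other control states are zero.

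Put $\zeta(t)=(|t|^2,-t_1,\dots,-t_k)$, with the Euclidean norm. The state $s_0$ has one action, whose value is the value at $q_0$ minus $(0,\zeta(\mathbf 1))$. Lemma 2.1 turns this scheme into a process.

*Step 2: a weighted sum.* Define the affine function
$$D_t(z)=z_0+2\sum_{j=1}^kt_jz_j+|t|^2 .$$
Then $D_t(\zeta(t))=0$. Hence $D(x)=D_{\mathbf 1}(z)$, where $z$ is the constraint value of $x$ at its first visit to $q_0$. Writing $\eta_j=b_jv_j-\xi_j$ and expanding (3), we obtain
$$D_t(z)=\varepsilon D_{t'}(v)+\sum_j(1-\varepsilon a_j^2)\big(p_0^j+2t_jp^j_j+t_j^2\big)+2\varepsilon\sum_j\Big(\frac{t_j}{\alpha_j}(\eta_j)_+-\eta_j\Big).\tag{4}$$
Lemma 2.2(i) gives
$$p_0^j+2t_jp^j_j+t_j^2\ge(t_j+p_j^j)^2\ge\operatorname{dist}(t_j,I_j)^2.\tag{5}$$

*Step 3: proof of* (i). Let the prover write $\mathbf o$ at $q_0$ and avoid faults after any move to $q_1$. When the stacks have code $t$, choose $(p^j_0,p^j_j)=(t_j^2,-t_j)$ and $\xi_j=-b_jt_j'$.

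If $v=\zeta(t')$, then $\eta_j=0$, and (3) gives $z_j=-t_j$. By (4) we have $D_t(z)=0$, so $z=\zeta(t)$. The vectors $\zeta(t)$ therefore form a bounded solution of (2) on the histories consistent with this strategy. By uniqueness they are its constraint values. Its objective value is $y(\mathbf o)$, which proves (i).

*Step 4: proof of* (ii). Consider any policy, and let $t$ be the current code of the stacks. If the chosen instruction is not a fault, then $t_j\ge\alpha_j$ for all $j$, and both sums in (4) are nonnegative. Since $t'\ge0$, it follows that
$$D_t(z)\ge\varepsilon D_{t'}(z')\tag{6}$$
for the constraint value $z'$ at each successor.

To treat faults, observe that all values at control states satisfy $z_0\ge0$ and $z_j\ge-3$. Indeed, if $v$ satisfies these bounds, then (3) gives
$$z_0\ge k(1-25\varepsilon)\ge0,\qquad z_j\ge-21\varepsilon-2\ge-3,$$
and the values are limits of the iterates started from $0$. Inserting the bounds on $v$ in (3) and using (5), we get
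$$D_t(z)\ge(1-9\varepsilon)\sum_j\operatorname{dist}(t_j,I_j)^2-16k\varepsilon-84k\varepsilon\qquad(t\in[1,2]^k).$$
At a fault this yields
$$D_t(z)\ge\tfrac19-101k\varepsilon\ge\tfrac1{10}.\tag{7}$$

The policy defines a randomized strategy of the prover. Fix a strategy of the refuter, and let $N$ be the number of instructions before the first fault. Since $D_t$ is affine, (6) and (7) can be averaged over the choice of instruction and then iterated. The remainder after $n$ steps is $O(\varepsilon^n)$, so
$$D(x)\ge\tfrac1{10}\,\mathbb E\,\varepsilon^N .$$

Let $\mathbf o$ be the random sequence which the policy writes if the refuter always returns to $q_0$. Then $\psi^f(x)=\mathbb E\,y(\mathbf o)$. Now let the refuter return to $q_0$ until a prefix does not pass, and then move to $q_1$ and force a fault. This gives $N\le J+T$, and (ii) follows. ■

## 3. Robust Pareto fronts

We begin with the test which supplies the necessary conditions.

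**Lemma 3.1.** *From a process one can compute an integer $c\ge1$ and an algorithm $\operatorname{Test}(w,n)$, for $w\in\mathbb Q^d$ and $n\ge1$, such that*
$$w\in Y_{s_0}\ \Longrightarrow\ \operatorname{Test}(w,n)\text{ accepts}\ \Longrightarrow\ w+c2^{-n}\mathbf 1\in Y_{s_0}.$$
*For a fixed process and bounded $w$ with at most $n$ binary places, the test runs in alternating time $O(n^2)$.*

*Proof.* Let the integer $R$ bound all $|\psi_i(s,x)|$, and choose an integer $h$ with $\gamma^h\le1/2$. Let $\Phi_s(\pi,(w^{a,s'}))$ denote the right side of (1), with $\pi(a)$ in place of $x(a)$ and $w^{a,s'}$ in place of the continuation values.

Play the following game for $hn$ rounds, starting at $(s_0,w)$. At $(s,w)$, the existential player names a probability vector $\pi$ and vectors $w^{a,s'}\in[-R,R]^d$, all with $n$ binary places. This player loses unless
$$\Phi_s(\pi,(w^{a,s'}))\le w+c_12^{-n}\mathbf 1.\tag{8}$$
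The universal player then picks $(a,s')$, and the game moves to $(s',w^{a,s'})$. The test accepts if the existential player can survive all rounds.

If $w\in Y_s$, take a policy which witnesses this. Round its first distribution to the grid, and round its continuation values upward. The rounded values stay in the sets $Y_{s'}$. Moreover, (8) holds for a suitable $c_1$ computed from the data, because $\Phi_s$ is Lipschitz on this bounded domain. This proves the first implication.

Conversely, put $\delta_0=2R$ and $\delta_{j+1}=c_12^{-n}+\gamma\delta_j$. Suppose that the existential player wins from $(s,w)$ with $j$ rounds left. Induction on $j$, using (1) and (8), gives $w+\delta_j\mathbf 1\in Y_s$. The second implication follows because $\delta_{hn}\le(c_1/(1-\gamma)+2R)2^{-n}$.

Each round writes $O(n)$ bits. Each inequality (8) is checked on a separate universal branch in $O(n^2)$ steps. Thus every branch has length $O(n^2)$. ■

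Now we give the characterization of all robust Pareto fronts.

**Theorem 3.2.** *Let $l\ge1$, let $C\subset\mathbb R^l$, and let $\gamma\in(0,1)$ be rational. Then the following are equivalent:*

(i) *$C$ is the upper image of a problem* (UMP) *with $F\ne\emptyset$;*

(ii) *$C$ belongs to $\mathcal C_l$ and is effectively closed;*

(iii) *$C$ is the upper image of a problem* (UMP) *with $F\ne\emptyset$, three constraints and discount factor $\gamma$.*

*Proof.* Clearly (iii) implies (i). Assume (i). We saw in Section 1 that $C\in\mathcal C_l$. Since $Y_{s_0}$ is closed, a rational $y$ lies outside $C$ exactly when $\operatorname{Test}((y,0),n)$ rejects for some $n$. Hence (ii) holds.

Assume (ii). Objective costs can be shifted by rationals and scaled by positive rationals. So we may suppose that $C=K+\mathbb R^l_+$ with $K\subset[0,1]^l$. Define the *corner* of a sequence of blocks $(o_1,\dots,o_n)$ as
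$$\sum_{i\le n}2^{-ri}o_i+2^{-rn}\mathbf 1 .$$
The corners of the prefixes of $\mathbf o$ decrease to $y(\mathbf o)$.

Take $k=2$. At $q_0$, push the blocks on the first stack, in a code which distinguishes data from the initial zeros. From $q_1$, let the two stacks simulate the two halves of the tape of a deterministic Turing machine. This machine computes the corner and then enumerates $\mathbb Q^l\setminus C$. If the corner appears, the control enters a *trap*: it pushes $0$, and its only next instruction requires $1$ on that stack.

During the simulation, exactly one instruction at each step is not a fault. Hence a prefix passes exactly when its corner is in $C$. Since $C$ is closed and $C+\mathbb R^l_+=C$, all prefixes of $\mathbf o$ pass exactly when $y(\mathbf o)\in C$.

Apply Lemma 2.3, which gives three constraints. By part (i), every point of $K$ lies in $\psi^f(F)$. If $x\in F$, then $D(x)\le0$. By part (ii), almost surely all prefixes pass, so $y(\mathbf o)\in C$ almost surely. As $C$ is closed and convex, $\psi^f(x)\in C$. Thus the upper image is $C$. ■

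The problems just constructed violate the Slater condition, since $D(x)\ge0$ for all $x$. The next theorem shows what the condition changes.

**Theorem 3.3.** (i) *If* (UMP) *satisfies the Slater condition, then its upper image is recognizable in alternating time $O(n^2)$.*

(ii) *Suppose that $C\in\mathcal C_l$ is recognizable in alternating time $O(n)$. Then, for every rational $\gamma\in(0,1)$, $C$ is the upper image of a problem* (UMP) *with discount factor $\gamma$ which satisfies the Slater condition. The number of constraints may depend on $C$ and $\gamma$.*

*Proof.* (i) There are $R,\sigma>0$ with $(R\mathbf 1,-\sigma\mathbf 1)\in Y_{s_0}$. Suppose that $y\in[-R',R']^l$ and $(y,0)+\delta\mathbf 1\in Y_{s_0}$, where $\delta>0$. Mix these two points, giving weight $\delta/(\delta+\sigma)$ to the first. We obtain $y+L\delta\mathbf 1\in C$ with $L=1+(R+R')/\sigma$. Thus $\operatorname{Test}((y,0),n+n_0)$ recognizes $C$ if $Lc2^{-n_0}\le1$.

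(ii) After an integer translation and division by a power of $2$, we may suppose that $C=K+\mathbb R^l_+$ with $K\subset[0,1]^l$. These operations preserve recognizability. In particular $\mathbf 1\in C$.

*Step 1: a fast stack machine.* There is an alternating machine with pushdown stores which starts with the $n$ binary places of a vector on its first store, adds $2^{-n}\mathbf 1$, and runs the recognizer of $C$. We take one letter for each binary place. Let the machine have $h$ stores and stop within $c_0n$ steps, where $c_0$ is an integer. Let each letter be coded by $b$ bits, the blank by zeros. The numbers $h,b,c_0$ do not depend on $r$.

Represent each store by $br$ binary stacks which move together, so that one layer holds $r$ letters. Thus $k=hbr$. An instruction at $q_0$ pushes its block as one layer. From $q_1$ on, the finite control keeps a buffer of top letters for each store. It simulates $r$ steps by three instructions:

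1. One layer of each store is popped into its buffer.
2. The next $r$ steps now involve only the buffers. The prover names a strategy for the existential moves in these steps, and the refuter chooses an outcome consistent with it.
3. Complete layers are pushed back, leaving fewer than $r$ letters in each buffer.

The buffers never hold more than $3r$ letters, so the control is finite. Acceptance leads to a loop without requirements, and rejection leads to the trap.

Hence a prefix passes exactly when the recognizer accepts its corner. Moreover, $J+T\le c_2J$ whenever $J<\infty$, where $c_2=3c_0+3$ does not depend on $r$. Since $\varepsilon=\gamma/(10^4hbr)$, we can choose $r$ so large that $2^{-r}\le\gamma/4$ and
$$\varepsilon^{c_2}\ge2^{-r}.\tag{9}$$

*Step 2: an exact penalty.* Take the process of Lemma 2.3. If $y(\mathbf o)\in C$, then all corners lie in $C$, and all prefixes pass. So every point of $K$ is attained by a feasible policy.

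For an arbitrary $\mathbf o$, we claim that
$$y(\mathbf o)+2\cdot2^{-r(J-1)}\mathbf 1\in C .$$
For $J=1$ this follows from $\mathbf 1\in C$. For $1<J<\infty$ it holds because the corner of the prefix of length $J-1$ was accepted. For $J=\infty$ the added term is zero, and the claim follows because $C$ is closed.

By (9), $2^{-rJ}\le\varepsilon^{J+T}$. Taking expectations and using Lemma 2.3(ii), we obtain
$$\psi^f(x)+M\,D(x)\,\mathbf 1\in C\quad\text{for every policy }x,\qquad M=20\cdot2^r.\tag{10}$$

*Step 3: a strictly feasible policy.* Add at $s_0$ an action which leads to an absorbing state of zero cost. Give it the objective cost $(1+M(2k+1))\mathbf 1$ and the constraint cost $-\mathbf 1$. Now the Slater condition holds.

A policy of the new process takes this action with some probability $\theta$, and otherwise follows an old policy $x$. If it is feasible, then $(1-\theta)D(x)\le\theta(2k+1)$. Its objective vector is therefore at least
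$$(1-\theta)\big(\psi^f(x)+M\,D(x)\mathbf 1\big)+\theta\mathbf 1,$$
which lies in $C$ by (10). Hence the upper image is $C$. ■

Both constructions are effective. The first needs a box containing $K$ and an enumeration of $\mathbb Q^l\setminus C$. The second needs such a box, a recognizer and its time bound. We have not determined whether fewer than three constraints suffice in Theorem 3.2, or whether the gap between $n$ and $n^2$ in Theorem 3.3 can be closed.

**Corollary 3.4.** (i) *For $l=1$, the optimal values of feasible problems* (RMP) *are exactly the real numbers $\alpha$ for which $\{q\in\mathbb Q:q<\alpha\}$ is r.e.*

(ii) *Every set in $\mathcal C_l$ which is semialgebraic over $\mathbb Q$ is the upper image of a problem satisfying the Slater condition.*

(iii) *There is one fixed problem with $l=2$, satisfying the Slater condition, for which it is PSPACE-hard to distinguish $y\in C$ from $y+2^{-n}\mathbf 1\notin C$, given $y$ with $n$ binary places.*

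*Proof.* Part (i) is Theorem 3.2 for $C=[\alpha,\infty)$. Part (ii) follows from Theorem 3.3(ii) and the fact on polynomial inequalities quoted in Section 1.

For (iii), padding gives a PSPACE-complete binary language $L$ in alternating linear time. For a word $w$ of length $h$, let $\sigma_w$ be $2^{-2h-1}$ times the integer with binary expansion $1w$. Then $2^{-h-1}\le\sigma_w<2^{-h}$, and $|\sigma_w-\sigma_{w'}|\ge2^{-2h-3}$ for $w'\ne w$. Put
$$C=\{y:\ y_1\ge0,\ y_2\ge-1,\ y_1+2\sigma_wy_2+\sigma_w^2\ge0\text{ for all }w\in L\}\in\mathcal C_2 .$$
To recognize $C$, check the first two inequalities and, universally, those with $w\in L$ and $h\le n$. The others hold after adding $2^{-n}\mathbf 1$. This takes alternating linear time, so Theorem 3.3(ii) applies.

The point $y=(\sigma_w^2-2^{-4h-6},-\sigma_w)$ lies in $C$ if $w\notin L$. If $w\in L$, then $y+2^{-4h-8}\mathbf 1\notin C$. ■

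## 4. Recognizing robust efficient solutions

Now the input consists of a problem (UMP) and a stationary policy $\bar x\in F$ with rational probabilities. We call a property *complete* for a class, on a family of inputs, if two conditions hold. On that family, it is equivalent to a formula of the class. Every set of the class many-one reduces to it through inputs from that family.

**Theorem 4.1.** *The three kinds of robust efficiency of $\bar x$ are complete for the following classes.*

| | weakly robust efficient | robust efficient | properly robust efficient |
|---|---|---|---|
| inputs satisfying the Slater condition | $\Pi^0_1$ | $\Pi^0_2$ | $\Sigma^0_2$ |
| all inputs | $\Pi^0_2$ | $\Pi^0_2$ | $\Sigma^0_3$ |

*The lower bounds hold for $l=2$ and any prescribed rational discount factor.*

*Proof. Upper bounds.* The vector $\bar y=\psi^f(\bar x)$ is rational and computable, because each component is the value of an ordinary finite discounted decision process. For rational $y$, the relation $y\notin C$ is r.e., uniformly in the input, by Lemma 3.1.

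Weak robust efficiency means that $\bar y-\sigma\mathbf 1\notin C$ for all rational $\sigma>0$. Robust efficiency means that $\bar y-\sigma e_i\notin C$ for all $i$ and all rational $\sigma>0$. Both conditions are $\Pi^0_2$. Put
$$y(M,i,\sigma)=\bar y+\sigma(\mathbf 1-e_i)-\sigma Me_i .$$
Proper robust efficiency means that, for some positive integer $M$,
$$y(M,i,\sigma)\notin C\quad\text{for all }i\text{ and all rational }\sigma>0.\tag{11}$$
This condition is $\Sigma^0_3$.

Under the Slater condition, mixing with a strictly feasible policy shows that $y\in\operatorname{int}C$ exactly when $(y,0)\in\operatorname{int}Y_{s_0}$. The latter holds exactly when $\operatorname{Test}((y,0)-2c2^{-n}\mathbf 1,n)$ accepts for some $n$. Thus $y\in\operatorname{int}C$ is r.e. as well.

Weak robust efficiency says that $\bar y\notin\operatorname{int}C$, so it is then $\Pi^0_1$. Every component of $y(4M,i,\sigma/2)$ is smaller than that of $y(M,i,\sigma)$. Hence we may replace $C$ by $\operatorname{int}C$ in (11), and proper robust efficiency is then $\Sigma^0_2$.

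*Lower bounds.* In each case we construct a set $C\in\mathcal C_2$ containing $0$, and we realize it by Theorem 3.2 or Theorem 3.3. We then add at $s_0$ an action of zero cost which leads to an absorbing state of zero cost. This does not change the upper image. Let $\bar x$ choose this action, so that $\bar x\in F$ and $\bar y=0$.

We use the following standard facts [14]. Non-halting is $\Pi^0_1$-complete. Infiniteness of an r.e. set is $\Pi^0_2$-complete, and finiteness is $\Sigma^0_2$-complete. Consequently, the existence of an infinite member in a uniformly r.e. sequence $W_1\subset W_2\subset\cdots$ is $\Sigma^0_3$-complete.

(a) *All inputs.* For an r.e. set $W$, take $C=-2^{-|W|}\mathbf 1+\mathbb R^2_+$, where $2^{-\infty}=0$. This set is effectively closed. Weak robust efficiency and robust efficiency of $\bar x$ are both equivalent to $W$ being infinite.

For a sequence $(W_h)$ as above, put $\alpha_h=2^{-h-|W_h|}$. Let $K$ be the closed convex hull of $0$ and the points $\alpha_h(1/h,-1)$, and let $C=K+\mathbb R_+^2$. Then $\bar x$ is properly robust efficient exactly when only finitely many $\alpha_h$ are positive, that is, when some $W_h$ is infinite.

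To see that this $C$ is effectively closed, let $\alpha_{h,n}\ge\alpha_h$ be the estimate after $n$ steps of the enumeration. Let $C_n$ be $\mathbb R^2_+$ plus the convex hull of $(0,-2^{-n})$ and the points $\alpha_{h,n}(1/h,-1)$ with $h\le n$. These rational polyhedra contain $C$ and converge to it. Hence $C=\bigcap_nC_n$.

(b) *The Slater condition, weak efficiency.* Let $\tau\le\infty$ be the halting time of a given machine, and take $C=-2^{-\tau}\mathbf 1+\mathbb R^2_+$. The test $y\ge-2^{-\min\{\tau,n\}}\mathbf 1$ recognizes $C$ in linear time. The policy $\bar x$ is weakly robust efficient exactly when $\tau=\infty$.

(c) *The Slater condition, efficiency.* Let $E$ be the set of times at which a given machine, enumerating a set without repetitions, prints an element. Take
$$C=\{y:\ y_1\ge0,\ y_2\ge-1,\ 2^\tau y_1+y_2+2^{-\tau}\ge0\text{ for all }\tau\in E\}.$$
Check the first two inequalities and, universally, those with $\tau\le n$. The others hold after adding $2^{-n}\mathbf 1$. This recognizes $C$ in alternating linear time. A point $(0,-\sigma)$ with $\sigma>0$ lies in $C$ for some $\sigma$ exactly when $E$ is finite. So $\bar x$ is robust efficient exactly when $E$ is infinite.

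(d) *The Slater condition, proper efficiency.* With the same $E$, let $K$ be the closed convex hull of $0$ and the points $(4^{-\tau},-2^{-\tau})$, $\tau\in E$. Let $C=K+\mathbb R^2_+$. Then $\bar x$ is properly robust efficient exactly when $E$ is finite.

Let $C_n$ be $\mathbb R_+^2$ plus the convex hull of $(0,-2^{-n})$ and those points with $\tau\le n$. Then $C\subset C_n\subset C-2^{-n}\mathbf 1$. To test $y\in C_n$, guess two of the generating points and verify them by running the machine for $n$ steps. Then check that $y\ge y'$ for some $y'$ on the segment between them. This is a fixed semialgebraic condition on numbers with $O(n)$ digits. Hence $C$ is recognizable in alternating linear time. ■

The characterizations in [11] cover the weakly and the properly robust efficient solutions, but not the robust efficient ones. Theorem 4.1 shows that, for decision processes, the omitted notion is essentially different. Under the Slater condition, each of the other two notions can be expressed as "there is an integer for which every test in a computable list succeeds". Robust efficiency is $\Pi^0_2$-complete, so it has no characterization of this form.
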